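# Realizability of Graphs Is Hard to Approximate, and Undecidable for Clique Blow-Ups

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph is *$d$-realizable* if every set of edge lengths that can be realized in some Euclidean space can be realized in $\mathbb R^d$. Belk and Connelly classified these graphs for $d\le3$, and So and Ye used semidefinite programming (SDP) to realize them. We prove two impossibility results for unbounded $d$. Let $\mathrm{rd}(G)$ be the least $d$ for which $G$ is $d$-realizable, and let $G[m]$ arise from $G$ by replacing each vertex with an $m$-clique. First, given $G$ and an integer $r$, it is undecidable whether $G[m]$ is $(rm-2)$-realizable for all $m$. Moreover, no algorithm computes $\limsup_m \mathrm{rd}(G[m])/m$ within any fixed additive error. Second, for some constant $\eta>0$ it is NP-hard to approximate $\mathrm{rd}(G)$ within a factor $1+\eta$. The uncomputability and the inapproximability extend to the Gram dimension and to Colin de Verdière's parameter $\nu$. Both results come from one reduction, built on the prescribed stresses of So and Ye, which we apply to $\mathrm{MIP}^*=\mathrm{RE}$ and to the PCP theorem.

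## 1 Introduction

In the Graph Realization problem, one must place the vertices of a graph in $\mathbb R^d$ so that its edges have prescribed lengths. When the dimension is unrestricted, this is a semidefinite program. When the dimension is prescribed, it is NP-hard [19], as is the related problem of completing a positive semidefinite matrix under a rank bound [10]. One would therefore like to know which dimension the graph alone guarantees. Belk and Connelly [5] formalized this question by introducing $d$-realizability. They showed in [4, 5] that a graph is 3-realizable iff it has neither $K_5$ nor $K_{2,2,2}$ as a minor. So and Ye [21] then obtained the equilibrium stresses needed in that proof from SDP duality, and used them to realize 3-realizable graphs approximately in polynomial time.

In higher dimensions, the realizable dimension $\mathrm{rd}(G)$ is mostly known through bounds. It is at most the treewidth of $G$, and Barvinok [3] showed that it is at most $\sqrt{2|E|}$. Lower bounds come from Connelly's super stable frameworks [8]. Oba and Tanigawa [18] identified the best such bound with a spectral parameter of Colin de Verdière [7] and van der Holst [12]. Laurent and Varvitsiotis [15] developed a parallel theory for matrix completion, in which the *Gram dimension* plays the role of $\mathrm{rd}(G)$.

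These results leave open whether the realizable dimension can be determined in general. The compendium of Schaefer, Cardinal and Miltzow asks whether $d$-realizability, with $d$ part of the input, is NP-hard or coNP-hard [20, CG-Open17]. Hardness for given lengths does not answer this, since $d$-realizability quantifies over all lengths. Nor does the hardness of approximating treewidth [6], since treewidth is only an upper bound.

### 1.1 Our Contribution

Our first result concerns the clique blow-ups $G[1],G[2],\dots$ of a single graph. These are the patterns of block matrices with $m\times m$ blocks. After division by $m$, the treewidth and Barvinok's bound converge to numbers that are computable from $G$. The realizable dimension behaves differently. From a Turing machine we construct a graph $G$ and an integer $r$ with the following property (Theorem 5.1). If the machine halts, then $\mathrm{rd}(G[m])=rm-1$ for infinitely many $m$. If it does not, then $\mathrm{rd}(G[m])<(r-1)m$ for all $m$. Thus the growth rate of the dimension is uncomputable, and no effectively enumerable collection of upper bounds on this rate can be sharp for all graphs.

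Our second result is that approximating $\mathrm{rd}(G)$ within some constant factor greater than 1 is NP-hard (Theorem 5.2). The proof also shows that $d$-realizability is coNP-hard, which answers the question in [20]. The uncomputability and the inapproximability also hold for the Gram dimension and for the parameters $\nu$ and $\nu^=$ (Corollary 5.2).

Our starting point is an observation of So and Ye [21, Theorem 4.1]: their SDP lets one choose the stress on the added cables in advance. We choose it so that every positive semidefinite stress matrix of small rank encodes an approximate solution to a given system of constraints. If there is no such solution, then the stress matrix has large rank, and the SDP returns a realization of small dimension.

The main difficulty lies in the converse. To prove a lower bound on the dimension, we need a stress at which the encoded equations are independent. A reduction that preserves a gap, on the other hand, naturally uses highly redundant equations. We reconcile the two with a subspace version of a gadget of Kochen and Specker [14]. It imposes orthogonality only approximately, and it keeps the equations independent.

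### 1.2 Outline of the Paper

Section 2 fixes the terminology. Section 3 derives an upper and a lower bound on the dimension from stress matrices. Section 4 contains the reduction, which turns a system of orthogonality constraints into a graph. Section 5 applies it to two-player games and to satisfiability, and Section 6 lists open questions. The appendix supplies the additional step needed for $\nu$.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $P_U$ for the orthogonal projection onto a subspace $U$. The trace inner product is denoted by $\bullet$, and the Frobenius norm by $\|\cdot\|_F$. Graphs are finite and simple. For a graph $G=(V,E)$, a *non-edge* is a pair of distinct non-adjacent vertices, and $\bar E$ is the set of non-edges.

The graph $G$ is *$d$-realizable* if, for all points $(p_i)_{i\in V}$ in any Euclidean space, there are points $q_i\in\mathbb R^d$ with $\|q_i-q_j\|=\|p_i-p_j\|$ for all $ij\in E$. The least such $d$ is $\mathrm{rd}(G)$. It does not increase when we pass to a subgraph.

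**Definition 2.1.** *The blow-up $G[m]$ has vertex set $V\times[m]$. Two distinct vertices $(v,\mu)$ and $(w,\mu')$ are adjacent iff $v=w$ or $vw\in E$.*

Note that $G[L][m]$ is isomorphic to $G[Lm]$. We shall use orthogonal representations in the sense of Lovász, Saks and Schrijver [16], with zero vectors allowed.

**Definition 2.2.** *An orthogonal representation of $G$ in $\mathbb R^s$ is a family of vectors $u_i\in\mathbb R^s$ with $u_i\cdot u_j=0$ for all $ij\in\bar E$. A dependency is a symmetric matrix $D$ that vanishes on the diagonal and on $E$, and satisfies*

$$\sum_j D_{ij}u_j=0\qquad\text{for all } i\in V. \tag{2.1}$$

*The representation is nondegenerate if its only dependency is $D=0$.*

Nondegeneracy is the Strong Arnold Property of the Gram matrix $(u_i\cdot u_j)$. The parameter $\nu^=(G)$ of [12] is the largest value of $|V|-s$ for which a nondegenerate orthogonal representation in $\mathbb R^s$ exists. The (real) parameter $\nu(G)$ of [7] is defined in the same way, with the further requirement that $u_i\cdot u_j\ne0$ on every edge.

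The *Gram dimension* $\mathrm{gd}(G)$ is the least $k$ such that every positive semidefinite $V\times V$ matrix agrees, on the diagonal and on $E$, with a positive semidefinite matrix of rank at most $k$. Let $\nabla G$ be obtained from $G$ by adding a vertex adjacent to all others.

**Fact 2.1** (Laurent and Varvitsiotis [15]). *For every graph $G$, we have $\mathrm{gd}(G)=\mathrm{rd}(\nabla G)$ and $\nu(G)\le\nu^=(G)\le\mathrm{gd}(G)$.*

## 3 Semidefinite Programming Bounds on the Dimension

### 3.1 Cables and Upper Bounds

Let $G$ be a connected graph on $n$ vertices with realizable edge lengths $d_{ij}$. Choose a set $C\subseteq\bar E$, whose members we call *cables*, and put $F_{ij}=(e_i-e_j)(e_i-e_j)^T$. Following [21], we minimize the total squared length of the cables. In terms of the Gram matrix $Q$ of a centered realization, the program is

$$\min\ \sum_{ij\in C}F_{ij}\bullet Q\quad\text{s.t.}\quad F_{ij}\bullet Q=d_{ij}^2\ \ (ij\in E),\quad Q\mathbf 1=0,\quad Q\succeq0. \tag{3.1}$$

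Its dual is

$$\max\ -\sum_{ij\in E}\omega_{ij}d_{ij}^2\quad\text{s.t.}\quad \Omega=\sum_{ij\in C}F_{ij}+\sum_{ij\in E}\omega_{ij}F_{ij}\succeq0. \tag{3.2}$$

The entries of the stress matrix $\Omega$ on $\bar E$ do not depend on the lengths. This motivates the following definition.

**Definition 3.1.** *Let $\rho(G,C)$ be the least dimension in which there are vectors $(u_i)_{i\in V}$ with*

$$u_i\cdot u_j=-1\ \ (ij\in C),\qquad u_i\cdot u_j=0\ \ (ij\in\bar E\setminus C). \tag{3.3}$$

*The cable bound of $G$ is $\beta(G)=n-\max_C\rho(G,C)$.*

The next proposition rests on the duality argument of [21, Theorem 4.1].

**Proposition 3.1.** *If $G$ is connected, then $\mathrm{rd}(G)+1\le\beta(G)$ and $\mathrm{gd}(G)\le\beta(G)$.*

*Proof.* Fix $C$, and regard $Q$ and $\Omega$ as operators on $\mathbf 1^\perp$. Suppose first that the lengths come from affinely independent points. Then (3.1) is strictly feasible. So is (3.2), because $\omega=\mathbf 1$ gives the Laplacian of a connected graph. By SDP duality [22], there are optimal solutions with $\Omega Q=0$. Now $\Omega$ is the Gram matrix of vectors satisfying (3.3), so

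$$\operatorname{rank}Q\le n-1-\operatorname{rank}\Omega\le n-1-\rho(G,C).$$

For arbitrary points $p_i$, apply this to the affinely independent points $(p_i,\epsilon e_i)$. Translate each resulting realization so that a fixed vertex is at the origin. These realizations stay bounded as $\epsilon\to0$, and a subsequential limit realizes the original lengths in dimension $n-1-\rho(G,C)$.

The second inequality follows by applying the first to $\nabla G$, since $\rho(\nabla G,C)=\rho(G,C)$. ∎

### 3.2 Nondegenerate Representations and Lower Bounds

The following bound is known: it follows from [18]. We include a direct proof, which combines Connelly's energy argument [8] with an idea of Connelly, Gortler and Theran [9].

**Proposition 3.2.** *If a graph $G$ on $n$ vertices has a nondegenerate orthogonal representation in $\mathbb R^s$ with $s<n$, then $\mathrm{rd}(G)\ge n-s-1$.*

*Proof.* Let $W=\{w\in\mathbb R^V:\sum_iw_iu_i=0\}$, so that $\dim W\ge n-s$. Delete the vertices on which all members of $W$ vanish. Then choose $w\in W$ with no zero entry, and replace each $u_i$ by $w_iu_i$. Both operations preserve nondegeneracy and $\dim W$, so we may assume that $\mathbf 1\in W$.

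Extend $\mathbf 1$ to a basis of $W$, and use the other $d=\dim W-1$ basis vectors as the coordinates of points $p_i\in\mathbb R^d$. These points affinely span $\mathbb R^d$. The matrix $\Omega=(u_i\cdot u_j)$ is positive semidefinite, has kernel $W$, and vanishes on $\bar E$. Hence every configuration $q$ satisfies

$$\sum_{i,j}\Omega_{ij}\,q_i\cdot q_j=-\sum_{ij\in E}\Omega_{ij}\|q_i-q_j\|^2 .$$

Suppose that $q$ has the same edge lengths as $p$. Then this quantity is zero, so every coordinate vector of $q$ lies in $W$.

Put $D_{ij}=\|q_i-q_j\|^2-\|p_i-p_j\|^2$ and $g_i=\|q_i\|^2-\|p_i\|^2$. The matrix $D$ vanishes on the diagonal and on $E$. Expanding the squares gives, for every $i$,

$$\sum_jD_{ij}u_j=\sum_jg_ju_j=:z .$$

Moreover, $z\cdot u_i=\sum_jD_{ij}\Omega_{ij}=0$ for every $i$. Since $z$ lies in the span of the $u_i$, we get $z=0$. Thus $D$ is a dependency, and so $D=0$. It follows that $q$ is congruent to $p$ and has affine dimension $d\ge n-s-1$. ∎

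## 4 From Orthogonality Constraints to Graphs

### 4.1 Orthogonality Systems

We first describe the constraints to be encoded.

**Definition 4.1.** *An orthogonality system $\Sigma$ consists of an integer $N$, a finite set $\mathcal I$ of items, a support $S_i\subseteq[N]$ for each item, and a list of $t\ge1$ tests. A test is a pair $(A,B)$ of disjoint non-empty subsets of $\mathcal I$ with $|A|+|B|\le N$.*

For $S\subseteq[N]$, we regard $\mathbb R^{S\times[m]}$ as a coordinate subspace of $\mathbb R^{[N]\times[m]}$.

**Definition 4.2.** *For each item $i$, let $U_i\subseteq\mathbb R^{S_i\times[m]}$ be a subspace of dimension at most $m$, and write $U_A=\sum_{i\in A}U_i$. These subspaces form an $(h,\tau)$-solution of order $m$ if every test $(A,B)$ satisfies*

$$\dim U_A\ge|A|m-h,\qquad \dim U_B\ge|B|m-h,\qquad \operatorname{tr}(P_{U_A}P_{U_B})\le\tau .$$

*A $(0,0)$-solution is called exact.*

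In an exact solution, the sums $U_A$ and $U_B$ are direct and $U_A\perp U_B$. Our main technical result is the following.

**Theorem 4.1.** *Let $\Sigma$ be an orthogonality system and $k\ge2$ an integer. In time polynomial in $N$, $|\mathcal I|$, $t$ and $k$, one can construct a connected graph $G$ on $n\le|\mathcal I|+5tk^2N$ vertices and an integer $r$ with $N\le r\le n$, such that the following hold for every $m\ge1$.*

*(a) If $\Sigma$ has an exact solution of order $m$, then $G[m]$ has a nondegenerate orthogonal representation in $\mathbb R^{(n-r)m}$, and $\mathrm{rd}(G[m])=rm-1$.*

*(b) The number $h=rm-\beta(G[m])$ is non-negative, and $\Sigma$ has an $(h,\tau)$-solution of order $m$ with*

$$\tau=(k+2)h+\frac{Nm}{k^2}. \tag{4.1}$$

Two features of this statement will matter. The graph $G$ does not depend on $m$, which leads to undecidability. The coefficient of $h$ in (4.1) does not depend on the size of $\Sigma$, which leads to a constant approximation gap.

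It may help to see why the obvious construction fails. That construction would represent the coordinates by pairwise non-adjacent vertices $f_1,\dots,f_N$. It would make each item non-adjacent to the coordinates outside its support, and make the two sides of each test non-adjacent. Take $m=1$, and consider items $i$ and $j$ on opposite sides of a test, with supports $\{1\}$ and $\{2\}$. The non-edges $if_2$, $f_2f_1$, $f_1j$, $ji$ form a cycle whose vectors alternate between $e_1$ and $e_2$. Alternating signs on this cycle give a dependency, so Proposition 3.2 does not apply.

We shall instead link the two sides of a test through $k$ orthogonal decompositions of the space. For $k=2$ and lines in $\mathbb R^3$, this is the eight-vector configuration of Kochen and Specker [14]. The version with $k$ decompositions is related to the multiple-box example of Aharonov and Vaidman [1].

### 4.2 The Construction

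Put $s=kN$. We specify $G$ through its non-edges. To *separate* two disjoint sets of vertices means to declare every pair between them a non-edge. All pairs not declared to be non-edges are edges.

1. **Frame.** Create pairwise non-adjacent vertices $f_1,\dots,f_s$.
2. **Items.** Create a vertex for each item $i$, and separate it from $\{f_l:l\in[s]\setminus S_i\}$.
3. **Tests.** For each test $(A,B)$ and each $j\in[k]$, create new vertex sets $X_j,Y_j,Z_j$ with
$$|X_j|=s-|A|-|B|,\qquad |Y_j|=|A|,\qquad |Z_j|=|B|.$$
Separate these three sets from one another. Separate $A$ from $X_j$, and $B$ from $Y_j$. Within each test, separate $Z_j$ from $Z_{j'}$ whenever $j\ne j'$.
4. **Probes.** Call the following sets *marked*: the frame, and for each test the sets $A$, $B$ and $X_j\cup Y_j\cup Z_j$ for $j\in[k]$. For each marked set $T$, create a new set $T^*=\{v^*_T:v\in T\}$ of *probes*, and separate $T^*$ from $T$.

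The number of vertices satisfies

$$n\le|\mathcal I|+2s+t(2ks+N)\le|\mathcal I|+5tk^2N .$$

Put $r=n-s$. Since $n\ge2s$, we have $r\ge N$. The probes form a clique. Every frame vertex is adjacent to the probes of the tests, and every item or test vertex is adjacent to the probes of the frame. Hence $G$ and all its blow-ups are connected.

When we work in $G[m]$, the name of a vertex set $T$ of $G$ will also stand for $T\times[m]$.

### 4.3 Analysis of the Construction

**Proposition 4.1.** *If $\Sigma$ has an exact solution of order $m$, then $G[m]$ has a nondegenerate orthogonal representation in $\mathbb R^{sm}$.*

*Proof.* We work in $\mathbb R^{[s]\times[m]}$. Give the frame vertex $(f_l,\mu)$ the unit vector $e_{(l,\mu)}$. Give the $m$ copies of item $i$ vectors that span $U_i$, and give every probe the zero vector.

Fix a test $(A,B)$. Since $|A|+k|B|\le s$ and $U_B\perp U_A$, there are linear isometries $J_1,\dots,J_k$ from $U_B$ into $U_A^\perp$ with pairwise orthogonal images, where $J_1$ is the inclusion. Let $(o_{jl})$ be an orthogonal $k\times k$ matrix with $o_{j1}=1/\sqrt k$ for all $j$. Define

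$$\mathcal Z_j=\Big\{\sum_lo_{jl}J_lb:\ b\in U_B\Big\},\qquad \mathcal Y_j=U_A,\qquad \mathcal X_j=(U_A+\mathcal Z_j)^\perp .$$

The spaces $\mathcal Z_1,\dots,\mathcal Z_k$ have dimension $|B|m$, and they are orthogonal to one another and to $U_A$. For $b\in U_B$ we have $b\cdot\sum_lo_{jl}J_lb=\|b\|^2/\sqrt k$. Hence no non-zero vector of $U_B$ is orthogonal to $\mathcal Z_j$, and so

$$U_B\cap\mathcal X_j=\{0\}. \tag{4.2}$$

Assign bases of $\mathcal X_j,\mathcal Y_j,\mathcal Z_j$ to $X_j,Y_j,Z_j$. Doing this for every test gives an orthogonal representation in which each marked set carries linearly independent vectors.

Let $D$ be a dependency. We apply (2.1) to the vertices in the following order, carrying out steps 2–5 for every test and every $j$.

1. The non-neighbors of a probe form a marked set, whose vectors are independent. Hence $D$ vanishes on all pairs that contain a probe.
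2. The remaining non-neighbors of a vertex in $X_j$ lie in $A\cup Y_j\cup Z_j$. Projecting (2.1) onto $\mathcal Z_j$ shows that $D$ vanishes on $X_j\times Z_j$.
3. At a vertex of $Z_j$, the remaining terms come from $Y_j$ and from the sets $Z_{j'}$ with $j'\ne j$. Their vectors are independent, so the corresponding entries vanish.
4. At a vertex of $Y_j$, the remaining terms come from $B\cup X_j$. Their vectors are independent by (4.2), so these entries vanish.
5. At a vertex of $X_j$, only the terms from $A$ now remain. Their vectors are independent, so these entries vanish too.
6. At an item vertex, and then at a frame vertex, only terms from the frame remain. The frame vectors are independent, so the last entries vanish.

Thus $D=0$. ∎

For the converse, let $C_m$ consist of the non-edges $\{(v,\mu),(v^*_T,\mu)\}$ of $G[m]$, where $T$ is a marked set of $G$, $v\in T$ and $\mu\in[m]$.

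**Proposition 4.2.** *We have $\rho(G[m],C_m)\ge sm$. If $\rho(G[m],C_m)\le sm+h$ for an integer $h$, then $\Sigma$ has an $(h,\tau)$-solution of order $m$, with $\tau$ given by (4.1).*

*Proof.* Consider vectors that satisfy (3.3) for $C_m$. The matrix of inner products between a marked set and its probes is $-I$. Hence every marked set carries independent vectors. Applied to the frame, this gives the first claim.

Now let the vectors lie in $\mathbb R^{sm+h}$. The copies of $f_1,\dots,f_s$ span $s$ pairwise orthogonal subspaces of dimension $m$. After choosing an orthonormal basis in each, we may write the ambient space as

$$\mathbb R^{[s]\times[m]}\oplus R_0,\qquad\dim R_0=h .$$

Let $\tilde U_i$ be the span of the vectors of item $i$, so that $\tilde U_i\subseteq\mathbb R^{S_i\times[m]}\oplus R_0$. Define $U_i$ to be the orthogonal projection of $\tilde U_i$ onto $R_0^\perp$.

Fix a test $(A,B)$. The sums $\tilde U_A$ and $\tilde U_B$ have dimensions $|A|m$ and $|B|m$, and they project onto $U_A$ and $U_B$. The projection has an $h$-dimensional kernel, which gives the two dimension bounds of Definition 4.2.

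Let $\mathcal X_j,\mathcal Y_j,\mathcal Z_j$ be the spans of the vectors of $X_j,Y_j,Z_j$. They are pairwise orthogonal and their sum has dimension $sm$. Its orthogonal complement $R_j$ therefore has dimension $h$, and

$$I=P_{\mathcal X_j}+P_{\mathcal Y_j}+P_{\mathcal Z_j}+P_{R_j}. \tag{4.3}$$

Put

$$A'=\tilde U_A\cap(R_0+R_1+\dots+R_k)^\perp,\qquad B'=\tilde U_B\cap R_0^\perp .$$

Then $A'$ is a subspace of $U_A$ of codimension at most $(k+1)h$, and $B'$ is a subspace of $U_B$ of codimension at most $h$.

Let $a\in A'$ and $b\in B'$. We have $P_{\mathcal X_j}a=0$, $P_{R_j}a=0$ and $P_{\mathcal Y_j}b=0$. By (4.3), $a\cdot b=a^TP_{\mathcal Z_j}b$ for every $j$. The spaces $\mathcal Z_j$ are pairwise orthogonal, so the sum of their projections is a projection. Summing over $j$ gives

$$k\,|a\cdot b|=\Big|a^T\Big(\sum_jP_{\mathcal Z_j}\Big)b\Big|\le\|a\|\,\|b\| .$$

Consequently, $\operatorname{tr}(P_{A'}P_{B'})\le(\dim A')/k^2\le Nm/k^2$. Enlarging either subspace by one dimension increases this trace by at most 1. Hence

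$$\operatorname{tr}(P_{U_A}P_{U_B})\le \frac{Nm}{k^2}+(k+1)h+h=\tau. \qquad∎$$

*Proof of Theorem 4.1.* By Definition 3.1 and Proposition 4.2,

$$sm\le\rho(G[m],C_m)\le nm-\beta(G[m])=sm+h .$$

So $h\ge0$, and Proposition 4.2 gives (b). In particular, Proposition 3.1 gives $\mathrm{rd}(G[m])\le rm-1$. Under the hypothesis of (a), Proposition 4.1 supplies the representation, and Proposition 3.2 gives the reverse inequality. ∎

## 5 Undecidability and Hardness of Approximation

### 5.1 Undecidability for Blow-Ups

A *game* consists of disjoint finite question sets $\mathcal Q_1$ and $\mathcal Q_2$, a distribution $\pi$ on $\mathcal Q_1\times\mathcal Q_2$, an answer set $[\alpha]$ with $\alpha\ge2$, and a set $\mathcal L$ of *losing tuples* $(x,y,a,b)$, each with $\pi(x,y)>0$. A *strategy of order $m$* assigns to every question $z\in\mathcal Q_1\cup\mathcal Q_2$ real positive semidefinite $m\times m$ matrices $M_{z,1},\dots,M_{z,\alpha}$ with sum $I$. Its *loss* is

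$$\frac1m\sum_{(x,y,a,b)\in\mathcal L}\pi(x,y)\operatorname{tr}(M_{x,a}M_{y,b}).$$

We use the theorem $\mathrm{MIP}^*=\mathrm{RE}$ in the following form.

**Fact 5.1** (Ji, Natarajan, Vidick, Wright and Yuen [13]). *There is an algorithm that maps a Turing machine to a game with the following properties.*

*(a) If the machine halts on the empty input, then some strategy consisting of orthogonal projections satisfies $M_{x,a}M_{y,b}=0$ for every losing tuple.*

*(b) Otherwise, every strategy of every order has loss at least $1/2$.*

To match this with the language of [13], note that the loss is the probability of losing when the players share a maximally entangled state. So (b) follows from the bound of $1/2$ on the entangled value. In the halting case, [13] constructs a finite-dimensional "PCC" strategy of value 1. Its measurement operators are projections satisfying $(M\otimes I)\psi=(I\otimes M)\psi$, where $\psi$ is the shared state. They therefore preserve the support of the reduced state, and $M_{x,a}M_{y,b}$ vanishes on that support for every losing tuple. Regarding the support as a real vector space gives (a).

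**Theorem 5.1.** *There is an algorithm that maps a Turing machine to a connected graph $G$ and an integer $r\ge2$ with the following properties.*

*(a) If the machine halts on the empty input, then there is an $m_0$ such that $\mathrm{rd}(G[m])=rm-1$ for every positive multiple $m$ of $m_0$.*

*(b) Otherwise, $\mathrm{rd}(G[m])<(r-1)m$ for every $m\ge1$.*

Expressing perfect strategies through orthogonal subspaces is a familiar idea (see, e.g., Mančinska and Roberson [17]). Here the ranks of the projections are not known in advance. We equalize them by giving each question some private coordinates, as in a Naimark dilation.

*Proof.* Take the game from Fact 5.1, and define an orthogonality system as follows. There is one *shared* coordinate, and each question $z$ has $\alpha-1$ *private* coordinates. Let $N$ be the total number of coordinates. The items are the pairs $(z,a)$ with $a\in[\alpha]$. Each has the support $S_z$ consisting of the shared coordinate and the private coordinates of $z$. There is a test $(\{(z,a)\},\{(z,a')\})$ whenever $a\ne a'$, and a test $(\{(x,a)\},\{(y,b)\})$ for every losing tuple.

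Put $\theta=(20\alpha^3)^{-2}$. Choose $k\ge2$ with $N/k^2\le\theta/2$, and put $\delta=\theta/(2k+4)$. Let $G$ and $r$ be given by Theorem 4.1.

Suppose that the machine halts. Let $m_0$ be the order of the strategy in Fact 5.1(a). Direct sums give such a strategy for every multiple $m$ of $m_0$. For each question $z$,

$$\sum_a\big(m-\operatorname{rank}M_{z,a}\big)=(\alpha-1)m .$$

We can therefore split the private space of $z$ into orthogonal pieces of dimensions $m-\operatorname{rank}M_{z,a}$. Let $U_{z,a}$ be the sum of the $a$-th piece and the range of $M_{z,a}$ in the shared space $\mathbb R^m$. These subspaces form an exact solution, so $\mathrm{rd}(G[m])=rm-1$ by Theorem 4.1(a).

Suppose now that the machine does not halt. We claim that

$$\beta(G[m])<(r-\delta)m\qquad\text{for all }m\ge1. \tag{5.1}$$

If this fails for some $m$, then Theorem 4.1(b) gives an $(h,\tau)$-solution with $h\le\delta m$, and hence with $h\le\tau\le\theta m$. We shall turn it into a strategy of small loss.

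Let $\Pi_{z,a}$ be the projection onto $U_{z,a}$. On the space $\mathbb R^{S_z\times[m]}$, which has dimension $\alpha m$, we have

$$\Big\|\sum_a\Pi_{z,a}-I\Big\|_F^2=\alpha m-\sum_a\dim U_{z,a}+\sum_{a\ne a'}\operatorname{tr}(\Pi_{z,a}\Pi_{z,a'})\le\alpha h+\alpha(\alpha-1)\tau\le\alpha^2\tau .$$

Let $K_{z,a}$ be the principal $m\times m$ block of $\Pi_{z,a}$ on the shared space, and put $T_z=\sum_aK_{z,a}$. Then $0\preceq K_{z,a}\preceq I$ and $\|T_z-I\|_F\le\alpha\sqrt\tau$. The supports of two different questions meet only in the shared coordinate. Hence every losing tuple satisfies

$$\operatorname{tr}(K_{x,a}K_{y,b})=\operatorname{tr}(\Pi_{x,a}\Pi_{y,b})\le\tau . \tag{5.2}$$

It remains to correct the sums $T_z$. Applying scalar functions to eigenvalues, put $H_z=\max(T_z,1)^{-1/2}$ and $\Delta_z=I-\min(T_z,1)$. Define

$$M_{z,1}=H_zK_{z,1}H_z+\Delta_z,\qquad M_{z,a}=H_zK_{z,a}H_z\quad(a\ge2).$$

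These matrices are positive semidefinite and sum to $I$, so they form a strategy. We have $0\preceq H_z\preceq I$, and both $\|H_z-I\|_F$ and $\|\Delta_z\|_F$ are at most $\|T_z-I\|_F$. Therefore

$$\|M_{z,a}-K_{z,a}\|_F\le3\alpha\sqrt\tau .$$

All the matrices $M_{z,a}$ and $K_{z,a}$ have Frobenius norm at most $\sqrt m$. By (5.2) and the Cauchy–Schwarz inequality, every losing tuple satisfies

$$\frac1m\operatorname{tr}(M_{x,a}M_{y,b})\le\theta+6\alpha\sqrt\theta\le7\alpha\sqrt\theta=\frac7{20\alpha^2}.$$

Each pair of questions has at most $\alpha^2$ losing pairs of answers, so the loss is at most $7/20$. This contradicts Fact 5.1(b) and proves (5.1).

Finally, let $L=\lceil1/\delta\rceil$, and replace $(G,r)$ by $(G[L],rL)$. Property (a) is preserved, and (5.1) gives $\beta(G[m])<(r-1)m$ for the new pair. Property (b) follows from Proposition 3.1. ∎

**Corollary 5.1.** *The following statements hold.*

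*(a) It is undecidable, given $G$ and $r\ge2$, whether $G[m]$ is $(rm-2)$-realizable for every $m$.*

*(b) When some $m$ violates this property, the least such $m$ is not bounded by any computable function of the number of vertices of $G$.*

*(c) For every constant $c$, no algorithm computes $\limsup_m\mathrm{rd}(G[m])/m$ within additive error $c$ for all graphs $G$.*

*Proof.* Part (a) is immediate from Theorem 5.1. For a single $m$, the property is a first-order sentence over the reals and is thus decidable. A computable bound in (b) would therefore contradict (a). In the two cases of Theorem 5.1, the limit superior is at least $r$ and at most $r-1$, respectively. Passing to $G[L]$ with $L>2c$ multiplies these bounds by $L$, which proves (c). ∎

### 5.2 Hardness of Approximation

We now take $m=1$ and use a bounded number of large tests. We start from the following consequence of the PCP theorem [2].

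**Fact 5.2** (Feige [11]). *Consider CNF formulas in which each clause has three literals on distinct variables and each variable occurs in five clauses. For some $\epsilon_0>0$, it is NP-hard to distinguish the satisfiable formulas from those in which every assignment violates at least an $\epsilon_0$ fraction of the clauses.*

**Theorem 5.2.** *There is a constant $\eta>0$ such that, given a connected graph $G$ and an integer $r$, it is NP-hard to distinguish*

$$\mathrm{rd}(G)+1=r\qquad\text{from}\qquad\mathrm{rd}(G)+1\le(1-\eta)r .$$

*In particular, it is NP-hard to approximate $\mathrm{rd}(G)$ within a factor $1+\eta$, and deciding $d$-realizability is coNP-hard when $d$ is part of the input.*

*Proof.* Take a formula as in Fact 5.2 with $v$ variables, and hence $5v/3$ clauses. The coordinates of our system are the $N=2v$ literals. Each variable is an item supported on its two literals, and each clause is an item supported on its three literals.

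A clause shares variables with at most 12 other clauses. We can therefore partition the clauses greedily into $t\le13$ non-empty classes $A_1,\dots,A_t$, so that clauses in the same class share no variable. Let $B$ be the set of all variables. The tests are $(A_1,B),\dots,(A_t,B)$.

Fix $k\ge2$ with $52/k^2\le\epsilon_0/2$, and apply Theorem 4.1. This takes polynomial time and gives

$$2v\le r\le(130k^2+3)v .$$

Suppose that the formula has a satisfying assignment. Give each variable the coordinate line of its false literal, and give each clause the coordinate line of one of its true literals. This is an exact solution of order 1, so $\mathrm{rd}(G)=r-1$.

Suppose instead that every assignment violates at least an $\epsilon_0$ fraction of the clauses. Put $h=r-\beta(G)$, and take the $(h,\tau)$-solution from Theorem 4.1(b). Each of its subspaces is a line or is zero. At most $h$ variables, and at most $h$ clauses in each class, have the zero subspace. Discard every clause that has the zero subspace or contains a variable that does. At most $13h+5h=18h$ clauses are discarded.

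For each variable $x$ with $U_x\ne\{0\}$, choose a unit vector $p_x\in U_x$. One of its two literals $\ell$ has $p_x(\ell)^2\ge1/2$; make that literal false. Assign the other variables arbitrarily. Let $c$ be a violated clause that was not discarded, and let $a\in U_c$ be a unit vector. Writing $x(\ell)$ for the variable of a literal $\ell$, we have

$$\|P_{U_B}a\|^2=\sum_{\ell\in c}a(\ell)^2\,p_{x(\ell)}(\ell)^2\ge\frac12 .$$

The lines of the clauses in one class $A_j$ are pairwise orthogonal. Thus each such clause of $A_j$ contributes at least $1/2$ to $\operatorname{tr}(P_{U_{A_j}}P_{U_B})$, and there are at most $2\tau$ of them. Counting all violated clauses gives

$$\epsilon_0v\le18h+26\tau=(26k+70)h+\frac{52v}{k^2}.$$

Hence $h\ge\epsilon_0v/(52k+140)\ge\eta r$, where

$$\eta=\frac{\epsilon_0}{(52k+140)(130k^2+3)} .$$

It follows that $\mathrm{rd}(G)+1\le\beta(G)\le(1-\eta)r$.

The values of $\mathrm{rd}(G)$ in the two cases differ by a factor of at least $1/(1-\eta)>1+\eta$. Also, $G$ is $(r-2)$-realizable in the second case and not in the first, which gives coNP-hardness. ∎

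### 5.3 The Gram Dimension and the Colin de Verdière Parameters

**Corollary 5.2.** *Let $f$ be any of $\mathrm{gd}$, $\nu^=$ and $\nu$. No algorithm computes $\limsup_mf(G[m])/m$ within a fixed additive error for all graphs $G$. Moreover, it is NP-hard to approximate $f(G)$ within a factor $1+\eta$, where $\eta$ is the constant of Theorem 5.2.*

*Proof.* Every upper bound in Sections 5.1 and 5.2 was proved for $\beta$. By Fact 2.1 and Proposition 3.1, it also holds for $f$. Every lower bound came from the nondegenerate representation in Theorem 4.1(a). By Proposition 7.1 and Fact 2.1, this representation gives $f(G[m])\ge rm-1$. The proof of Corollary 5.1(c) now applies unchanged. For the second claim, note that $(r-1)/((1-\eta)r)>1+\eta$ whenever $r>\eta^{-2}$. Since $r\ge2v$, this excludes only formulas of bounded size. ∎

The statement for $\mathrm{gd}$ can be read directly in terms of matrices. Suppose that the $m\times m$ blocks of a positive semidefinite matrix are known on the diagonal and on the edges of $G$. Then the worst-case minimum rank of a positive semidefinite completion grows with $m$ at a rate that cannot be computed from $G$.

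## 6 Conclusion

We have used stresses with prescribed values on cables to encode systems of orthogonality constraints in the realizable dimension of a graph. As a result, this dimension has no polynomial time approximation scheme unless P = NP, and its growth rate under clique blow-ups is uncomputable.

Several questions remain. The gap in Theorem 5.1 is additive, and we do not know whether the growth rate can be computed within every fixed factor greater than 1. The constant in Theorem 5.2 is very small, and we do not know whether approximation is hard within every constant factor. Finally, our results concern determining the dimension when it is unbounded. They do not rule out an extension of the realization algorithm of [21] to every fixed $d$.

## 7 Appendix

### 7.1 Making the Inner Products on Edges Non-Zero

The representation in Proposition 4.1 has zero inner products on many edges, which the definition of $\nu$ forbids. One extra dimension removes them.

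**Proposition 7.1.** *If a graph $G$ on $n$ vertices has a nondegenerate orthogonal representation in $\mathbb R^s$, then $\nu(G)\ge n-s-1$.*

*Proof.* Consider the map $\Phi(u)=(u_i\cdot u_j)_{ij\in\bar E}$. The linear relations among the rows of its Jacobian are exactly the dependencies. Hence $\Phi$ is a submersion at the given representation $u$, and it has an analytic right inverse $c\mapsto u(c)$ near $0$ with $u(0)=u$.

For small $w\in\mathbb R^n$, put $c(w)=(-w_iw_j)_{ij\in\bar E}$ and

$$\hat u_i=\big(u_i(c(w)),\,w_i\big)\in\mathbb R^{s+1}.$$

This is an orthogonal representation of $G$. It is nondegenerate, because $\Phi$ is still a submersion at $u(c(w))$.

Let $ij$ be an edge. The function $u_i(c(w))\cdot u_j(c(w))$ is a power series in the products $w_aw_b$ with $ab\in\bar E$. The monomial $w_iw_j$ therefore has coefficient 1 in $\hat u_i\cdot\hat u_j$, so this analytic function of $w$ is not identically zero. For a generic small $w$, all these functions are non-zero at once, as required. ∎
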